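# Maximal nonequivalence of free energy and revised system integrated information in isomorphic noisy networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Active inference evaluates a system through free-energy functionals, and integrated information theory (IIT) evaluates it through system integrated information $\varphi_s$. Tanabe showed that two binary networks can share a one-step expected free energy while their revised (2026) values of $\varphi_s$ differ, by less than one ibit in those examples. We determine the largest possible difference and attain it under a much stronger equivalence. For $n$ binary units, $\varphi_s$ cannot exceed the root $c_n\sim\log_2 n$ of $c(2^c+1)=n$. For every $n\ge6$ we construct two networks with strictly positive transition probabilities that are isomorphic as Markov chains and make identical predictions at every horizon from the all-zero state. In that state their whole-system values are exactly $c_n$ and $0$. They can also be given the same wiring graph. Hence no estimate of $\varphi_s$ from these data has a smaller worst-case error than the constant $c_n/2$. For $n\ge256$, allowing zero transition probabilities, we construct a network that has $\varphi_s>c_n-2$ in every state and is isomorphic to $n$ disconnected units. The zeros are necessary: a strictly positive network that is integrated in every state, however tied causes are resolved, is isomorphic only to networks obtained by permuting and flipping its units.

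KEYWORDS: Integrated information theory; Free energy principle; Active inference; Markov chain isomorphism; Minimum-information partition

## I. INTRODUCTION

The free-energy principle and active inference describe a system by a generative model and by functionals of the distributions it predicts [1,2]. Integrated information theory (IIT) asks how much of a system's cause–effect power is lost when its units are cut apart [3,4]. In the 2026 revision of IIT, system integrated information $\varphi_s$ is also limited by the surprisal of the specified cause and effect, so only stochastic systems can be integrated [5].

Simulations and formal proposals have suggested links between the two frameworks [6–8]. Tanabe [9] proved that no identity $\varphi_s=f(G)$, with $G$ the expected free energy, can hold in general. In a homogeneous state, a noisy $n$-cycle and a noisy multicycle permutation network have the same one-step prediction, but only the former is integrated. The difference in $\varphi_s$ is below one ibit for every $n$, and the two networks have different dynamics. That theorem therefore leaves open whether free energies determine $\varphi_s$ approximately, or whether they determine it once longer horizons and other generative models are included.

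A separate literature compares systems that have the same behavior or the same transition diagram [4,10–12]. The classical isomorphic examples are deterministic and have $\varphi_s=0$ under the revision. Portillo and Soler-Toscano [13] recently took up the noisy case. They give an isomorphic two-unit pair, with one deterministic unit, whose values differ by at most $0.427$ ibits. They build feedforward twins with additional units for certain noisy XOR networks. They also prove that reversible dynamics with independent noise on every unit admits no nontrivial renaming of states into another network.

We prove three results.

1. For every $n\ge6$, two isomorphic networks with strictly positive transition probabilities and identical predictions at all horizons from a given state can lie at opposite ends of the whole range of $\varphi_s$ in that state (Theorem 1). This gives the exact worst-case error of any estimate of $\varphi_s$ based on free energies.
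2. For $n\ge256$, if zero transition probabilities are allowed, a gap within two ibits of the maximum can hold in all states at once, against a partner with no connections between its units (Theorem 2).
3. Strict positivity excludes such a gap in every state (Theorem 3). This extends the rigidity theorem of Ref. [13] beyond reversible dynamics.

All arguments are analytical, and Theorems 1 and 2 do not depend on a tie-breaking convention.

## II. THEORETICAL BACKGROUND

### A. Revised system integrated information

We use the definitions of Refs. [4,5], with base-2 logarithms. A *network* on the units $V=\{1,\dots,n\}$ is a transition kernel on $\Omega=\{0,1\}^n$ of the form

$$T(y|x)=\prod_{j\in V}T_j(y_j|x).\tag{1}$$

It is *strictly positive* if every $T(y|x)>0$. Its *wiring graph* has an edge $i\to j$ when $T_j$ depends on $x_i$. Put $Z(y)=\sum_xT(y|x)$, so that the unconstrained probability of $y$ is $q(y)=2^{-n}Z(y)$.

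Let $s$ be the current state, with $Z(s)>0$. The effect state $e$ maximizes $T(y|s)\log[T(y|s)/q(y)]$ over $y$. The cause state $u$ maximizes $\alpha(x)\log[2^n\alpha(x)]$, where $\alpha(x)=T(s|x)/Z(s)$. Equivalently, $u$ maximizes $T(s|x)$. With $p=T(e|s)$ and $\alpha=\alpha(u)$, the intrinsic information is the least of the differentiation and specification terms,

$$ii(s)=\min\Big\{-\log p,\;\;p\log\frac{p}{q(e)},\;\;-\log\alpha,\;\;\alpha\log(2^n\alpha)\Big\}.\tag{2}$$

A directed partition $\theta$ divides $V$ into at least two blocks, each labeled $\leftarrow$, $\rightarrow$, or $\leftrightarrow$. It assigns to a unit $j$ in block $S$ a set $K_j$ of severed inputs:

- If $S$ is labeled $\leftarrow$ or $\leftrightarrow$, then $K_j=V\setminus S$.
- If $S$ is labeled $\rightarrow$, then $K_j$ is the union of the other blocks labeled $\rightarrow$ or $\leftrightarrow$.

Thus $j\notin K_j$, and the normalizer $M_\theta=\sum_j|K_j|$ is positive. Let $T_j^\theta(\cdot|x)$ be the uniform average of $T_j(\cdot|x')$ over the states $x'$ that agree with $x$ outside $K_j$. Define

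$$W_\theta(x,y)=\sum_jw_j,\qquad w_j=\log\frac{T_j(y_j|x)}{T_j^\theta(y_j|x)}.\tag{3}$$

The irreducibility across $\theta$ is the smaller of its cause and effect values,

$$\varphi(s,\theta)=\max\big\{0,\ \min\{\alpha W_\theta(u,s),\ pW_\theta(s,e)\}\big\}.\tag{4}$$

A minimum-information partition (MIP) minimizes $\varphi(s,\theta)/M_\theta$, and

$$\varphi_s(T,s)=\min\{\varphi(s,\theta_{\rm MIP}),\ ii(s)\}.\tag{5}$$

In particular, $\varphi_s=0$ whenever some partition has $\varphi(s,\theta)=0$.

For a single unit, $\varphi_s=ii$. A subset of units is evaluated by the same formulas, using cause and effect kernels in which the background has been marginalized. The whole network is a *complex* if its $\varphi_s$ exceeds that of every proper subset. Unless stated otherwise, the values asserted below hold for every resolution of ties among states or partitions.

### B. Free energies and two notions of equivalence

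A generative model over $T$ adds an initial belief $\mu$, an observation kernel $\Lambda(o|x)$, and preferences $C$. Write $Q_t=\mu T^t$ and let $\mathcal H$ denote entropy. The state-risk expected free energy at horizon $t$ is [2]

$$G_t=D_{\rm KL}[Q_t\,\|\,C]+E_{Q_t}\mathcal H[\Lambda(\cdot|X)].\tag{6}$$

Reference [9] treats $t=1$ with $\mu$ concentrated on the current state. As there, we do not optimize over policies.

Two networks are *predictively equivalent at $s$* if $T^t(\cdot|s)=T'^t(\cdot|s)$ for every $t$. Starting from $s$, they then have equal $G_t$ for all $t$ and all common $C$ and $\Lambda$. The same holds for any other functional of $(Q_t,C,\Lambda)$, such as outcome risk.

Two networks are *isomorphic* if a bijection $\psi$ of $\Omega$ satisfies

$$T'(\psi y|\psi x)=T(y|x)\quad\text{for all }x,y.\tag{7}$$

Renaming hidden states by $\psi$ turns each generative model over $T$ into one over $T'$. Since this only changes summation variables, it preserves the law of the entire observation sequence, every $G_t$, and the variational free energy of every correspondingly renamed approximate posterior.

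Predictive equivalence thus compares the networks under the same preferences, while isomorphism matches all their generative models. Theorem 1 provides both.

### C. The range of $\varphi_s$

For $0\le\gamma\le n$ put

$$\Gamma_n(\gamma)=\min\{\gamma,\ 2^{-\gamma}(n-\gamma)\}.\tag{8}$$

The two cause terms of Eq. (2) give $\varphi_s\le\Gamma_n(-\log\alpha)$. The first branch of $\Gamma_n$ increases and the second decreases, so the maximum is at their crossing. Hence

$$0\le\varphi_s\le c_n,\qquad\text{where }c_n(2^{c_n}+1)=n.\tag{9}$$

The same argument bounds every $m$-unit subset by $c_m$. The sequence $c_n$ is strictly increasing, with $c_{10}=2$, $c_{27}=3$, $c_{68}=4$, and

$$c_n=\log n-\log\log n+o(1).\tag{10}$$

We claim no novelty for this elementary bound. The crossing is studied in Sec. 3.2 of Ref. [5], and the value $c_4\approx1.21$ appears as the four-unit maximum in Ref. [12]. Our question is how much of the interval $[0,c_n]$ can separate equivalent networks.

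## III. COMMON-FIELD NETWORKS

### A. Model definition

Fix $n\ge6$, put $d=\lfloor n/3\rfloor$, and choose $1<\gamma<d$. Write $p=2^{-\gamma}$. Define

$$h(y)=y_1+\dots+y_{n-1}+3y_n,\tag{11}$$

and, for a field $\lambda>0$,

$$R_\lambda(y)=P(\lambda)\lambda^{h(y)},\qquad P(\lambda)=(1+\lambda)^{-(n-1)}(1+\lambda^3)^{-1}.\tag{12}$$

This is a product distribution. Unit $j$ equals $0$ with probability $1/(1+\lambda^{a_j})$, where $a_j=1$ for $j<n$ and $a_n=3$. The function $P$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

Divide the units into groups $B_1=\{1,2,3\},B_2,\dots,B_d$, each of size at least three. Let $A$ be the set of $2^d$ states that are constant on every group. Let $A_0\subset A$ consist of the all-zero state $\mathbf0$ and the state $1110\cdots0$. For small $\varepsilon>0$, choose positive masses $\rho(x)$ such that

$$\rho(x)=p\ \text{ on }A_0,\qquad \rho(x)=\frac{1-2p-\varepsilon}{2^d-2}\ \text{ on }A\setminus A_0,\qquad\sum_{x\notin A}\rho(x)=\varepsilon.\tag{13}$$

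These masses sum to one. Because $2^{-d}<p<1/2$, the middle value has a limit strictly between $0$ and $p$ as $\varepsilon\to0$. We take $\varepsilon$ small enough that the middle value exceeds $\varepsilon$. The network is

$$T(y|x)=R_{\lambda(x)}(y),\qquad\lambda(x)=P^{-1}(\rho(x)).\tag{14}$$

It is strictly positive, and $T(\mathbf0|x)=\rho(x)$.

### B. Isomorphism and predictive equivalence

Let $\psi$ exchange

$$(1,1,1,z,0)\longleftrightarrow(0,0,0,z,1),\qquad z\in\{0,1\}^{n-4},\tag{15}$$

and fix all other states. It is an involution, it fixes $\mathbf0$, and it preserves $h$. Define the partner network by

$$T'(y|x)=R_{\lambda(\psi x)}(y).\tag{16}$$

Its rows are strictly positive product distributions. Since $R_\lambda(\psi y)=R_\lambda(y)$, Eq. (7) holds.

If a distribution $\mu$ is invariant under $\psi$, then

$$\mu T'=\sum_x\mu(x)R_{\lambda(\psi x)}=\sum_x\mu(x)R_{\lambda(x)}=\mu T.\tag{17}$$

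This distribution is again invariant, so $\mu T'^t=\mu T^t$ for all $t$ by induction. Taking $\mu$ concentrated on $\mathbf0$ proves predictive equivalence at $\mathbf0$.

### C. Vanishing integration of the partner

The set $\psi(A_0)$ consists of $\mathbf0$ and $0\cdots01$, so these two states have the same row in $T'$. Consider the partition in which $\{n\}$ is labeled $\rightarrow$ and its complement is labeled $\leftarrow$. It averages only over $x_n$, and therefore $W_\theta(\mathbf0,y)=0$ for every $y$. It follows that

$$\varphi_s(T',\mathbf0)=0.\tag{18}$$

Two choices of the masses outside $A$ are of interest.

*Equal masses.* The set $A$ is a union of pairs $\{(0,0,0,z,b),(1,1,1,z,b)\}$, one of which is $A_0$. The map $\psi$ sends such a pair to $\{(b,b,b,z,0),(b,b,b,z,1)\}$. Hence $\psi(A_0)$ and $\psi(A)$ are closed under flipping $x_n$, and $\lambda\circ\psi$ does not depend on $x_n$. Unit $n$ has no outputs in $T'$, and $\varphi_s(T',s)=0$ for every $s$.

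*Pairwise distinct masses.* Any state outside $A$ now has a field shared by no other state. Both $\lambda$ and $\lambda\circ\psi$ therefore depend on every coordinate. Each unit's transition probability is strictly monotone in the field, so both wiring graphs are complete.

## IV. CLOSED-FORM INTEGRATION AND MAXIMAL NON-EQUIVALENCE

### A. Intrinsic information

We now evaluate $T$ at $s=\mathbf0$. By Eq. (13), $Z(\mathbf0)=1$. The possible cause states are the two elements of $A_0$, and either gives $\alpha=p$.

Let $\lambda_0=\lambda(\mathbf0)$, which is the smallest value of the field. We have $\lambda_0<1$ because $P(1)=2^{-n}<p$. For every $y$,

$$Z(y)=\sum_x\rho(x)\lambda(x)^{h(y)}\ge\lambda_0^{h(y)}.\tag{19}$$

Since $T(y|\mathbf0)=p\lambda_0^{h(y)}$, this gives

$$T(y|\mathbf0)\log\frac{T(y|\mathbf0)}{q(y)}\le p\,\lambda_0^{h(y)}(n-\gamma),\tag{20}$$

with equality at $y=\mathbf0$. The right side is strictly smaller for every other $y$. The unique effect state is therefore $\mathbf0$, its probability is $p$, and

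$$ii(\mathbf0)=\Gamma_n(\gamma).\tag{21}$$

### B. The minimum-information partition

Both the cause and the effect term of Eq. (4) have the form $pW_\theta(u,\mathbf0)$ with $u\in A_0$. Let $\varepsilon\to0$. Outside $A$ the field is at least $P^{-1}(\varepsilon)$, so $T_j(0|x)\to0$ uniformly. On $A$ the field has a finite limit $\bar\lambda(x)$, which equals $\lambda_0$ on $A_0$ and is strictly larger on $A\setminus A_0$. Consequently,

$$W_\theta(u,\mathbf0)\longrightarrow\sum_j\big(|K_j|-\log N_j\big),\qquad N_j=\sum_{\substack{x\in A\\x=u\text{ outside }K_j}}\frac{1+\lambda_0^{a_j}}{1+\bar\lambda(x)^{a_j}}.\tag{22}$$

Let $b_j$ be the number of groups contained in $K_j$. The sum $N_j$ has $2^{b_j}$ positive terms. Each is at most one, with equality only for $x\in A_0$. Thus

$$\log N_j\le b_j\le|K_j|/3.\tag{23}$$

The first inequality is strict if $K_j$ contains a group other than $B_1$. The second is strict if $K_j$ is not a union of groups. Hence $\log N_j=|K_j|/3$ exactly when $K_j$ is $\emptyset$ or $B_1$. We obtain

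$$\lim_{\varepsilon\to0}\frac{W_\theta(u,\mathbf0)}{M_\theta}\ge\frac23,\tag{24}$$

with equality if and only if every $K_j$ is $\emptyset$ or $B_1$.

Exactly one partition satisfies this condition. Since $j\notin K_j$, the units of $B_1$ must have empty cut sets. A block with an empty cut set is labeled $\rightarrow$, and all other blocks must then be labeled $\leftarrow$. Any such other block has its nonempty complement as cut set, so that complement is $B_1$. The partition is therefore

$$\theta^*=\{B_1^{\rightarrow},\ (V\setminus B_1)^{\leftarrow}\},\qquad M_{\theta^*}=3(n-3).\tag{25}$$

There are finitely many partitions. Hence $\theta^*$ is the unique MIP for all sufficiently small $\varepsilon$, whichever cause state is selected. Moreover,

$$\varphi(\mathbf0,\theta^*)\longrightarrow2p(n-3)>p(n-\gamma)\ge ii(\mathbf0),\tag{26}$$

where the strict inequality uses $n\ge6$. For small $\varepsilon$, the minimum in Eq. (5) is thus attained by $ii(\mathbf0)$, which does not depend on $\varepsilon$:

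$$\varphi_s(T,\mathbf0)=\min\{\gamma,\ 2^{-\gamma}(n-\gamma)\}.\tag{27}$$

### C. Main non-equivalence theorem

The choice $\gamma=c_n$ is admissible. Indeed, $c_n>c_3=1$, and $c_n<d$ because $d(2^d+1)\ge5d>3d+2\ge n$. For this choice Eq. (27) equals $c_n$, whereas every proper subset has $\varphi_s\le c_{n-1}<c_n$. Together with Sec. III, this proves the following.

**Theorem 1.** *For every $n\ge6$ there are strictly positive networks $T$ and $T'$ on $n$ binary units that are isomorphic through a map fixing $\mathbf0$, are predictively equivalent at $\mathbf0$, and satisfy*

$$\varphi_s(T,\mathbf0)=c_n,\qquad\varphi_s(T',\mathbf0)=0.\tag{28}$$

*No two networks on $n$ binary units have a larger difference, and the whole of $T$ is a complex at $\mathbf0$. One may additionally require either that both wiring graphs be complete, or that $T'$ have $\varphi_s=0$ in every state.*

For example, take $n=10$ with groups of sizes $3,3,4$. The masses are $1/4$ on two states, $(1/2-\varepsilon)/6$ on six states, and $\varepsilon$ in total on the rest. The gap is exactly 2 ibits, compared with at most $0.943$ ibits for the noisy 10-cycle [9].

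### D. Consequence for estimation

Call an estimate $\hat\varphi(T,s)$ *free-energy based* if it depends only on

- the distributions $T^t(\cdot|s)$ for $t\ge0$,
- the isomorphism class of the Markov chain with marked state $s$, and
- the wiring graph.

This class includes every function of the values $G_t$ from $s$, taken over all horizons, preferences, and observation kernels.

**Corollary.** *For $n\ge6$,*

$$\min_{\hat\varphi}\ \sup_{T,s}\,\big|\hat\varphi(T,s)-\varphi_s(T,s)\big|=\frac{c_n}{2},\tag{29}$$

*where $\hat\varphi$ ranges over free-energy-based estimates and $T$ over strictly positive networks on $n$ binary units. The constant estimate $c_n/2$ attains the minimum.*

*Proof.* Any such estimate takes the same value on the complete-graph pair of Theorem 1, so it errs by at least $c_n/2$ on one of them. By Eq. (9), the constant errs by at most $c_n/2$. ∎

## V. NON-EQUIVALENCE IN EVERY STATE

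Theorem 1 concerns one state, and proper subsets of its partner may be integrated. We now remove both restrictions, at the cost of strict positivity and less than two ibits.

### A. Model definition

Let $n\ge256$ and define $\gamma_n$ by

$$\gamma_n2^{\gamma_n}=n/4.\tag{30}$$

Then $\gamma_n\ge4$, and hence $\gamma_n\le n/64$. Also $\gamma_n>c_n-2$, because $(c_n-2)2^{c_n-2}<n/4$.

Put $m=2\lceil n/8\rceil+2$. Choose an integer $k\equiv n\pmod2$ with $n/8\le k<n/8+2$, and set

$$\eta=2^{-\gamma_n/k}\ge2^{-1/8}.\tag{31}$$

Divide $V$ into a set $H$ of $m$ hubs containing units $1,2,3$, two registers $F_0,F_1$ of size $k$, and a remainder $U$. Let $\sigma$ be an involution of $V$ that exchanges $F_0$ with $F_1$ and fixes all other units. With sums taken modulo 2, define

$$\chi(x)=x_1+x_2,\qquad f(x)=\sum_{i\in H}x_i,\qquad g(x)=\sum_{i\notin F_{\chi(x)}}x_i,\tag{32}$$

and

$$\pi(x)_j=\begin{cases}x_j+g(x)+\mathbf 1[j\in\{1,3\}],&j\in H,\\x_{\sigma(j)}+f(x),&j\notin H.\end{cases}\tag{33}$$

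The network $T$ moves from $x$ to $\pi(x)$ and then flips each unit of $F_{1-\chi(x)}$ independently with probability $1-\eta$. Given $x$, the units update independently, so Eq. (1) holds.

### B. Isomorphism with disconnected units

Equation (33) gives $\chi(\pi x)=1-\chi(x)$. It also gives $f(\pi x)=f(x)$, because $m$ is even. Since $n-m-k$ is even as well,

$$g(\pi x)=f(x)+\sum_{j\in U\cup F_{\chi(x)}}\big(x_{\sigma(j)}+f(x)\big)=g(x).\tag{34}$$

Applying Eq. (33) twice now shows that $\pi$ is an involution.

Define the *cell* of $x$ as the set of states that agree with $x$ outside $F_{\chi(x)}$. The cells partition $\Omega$ into $2^{n-k}$ subcubes, and $\chi$, $f$, and $g$ are constant on each. The coordinates of $\pi(x)$ outside $F_{1-\chi(x)}$ depend only on the cell of $x$. Those inside are the free coordinates of $x$, moved by $\sigma$ and shifted by $f(x)$. Hence $\pi$ maps each cell onto a cell of opposite $\chi$ and preserves Hamming distance on it. The kernel is

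$$T(y|x)=\eta^{k-D}(1-\eta)^D\tag{35}$$

if $y$ lies in the cell of $\pi(x)$ at distance $D$ from $\pi(x)$, and it is zero otherwise.

Label the cells with $\chi=0$ by the strings $\ell\in\{0,1\}^{n-k}$ whose first bit is zero. For $x$ in cell $\ell$, set

$$\psi(x)=(\ell,\ x|_{F_0}),\qquad\psi(\pi x)=(\bar\ell,\ x|_{F_0}),\tag{36}$$

where $\bar\ell$ is the bitwise complement. This is a bijection of $\Omega$. It turns $\pi$ into $(\ell,z)\mapsto(\bar\ell,z)$, and it turns distance within a cell into distance in $z$. By Eq. (35), the renamed kernel $T'$ consists of $n-k$ units that negate their own state and $k$ units that copy their own state with reliability $\eta$. No unit of $T'$ influences another.

With uniform preferences and full observation, both networks therefore have, from every initial state,

$$G_t=n-k\,h_2\!\left(\tfrac12\big[1+(2\eta-1)^t\big]\right),\tag{37}$$

where $h_2$ is the binary entropy.

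### C. System integrated information

The kernel $T$ is doubly stochastic. In any state $s$, the unique cause and effect states both equal $\pi(s)$, and $p=\alpha=\eta^k=2^{-\gamma_n}$. Each specification term equals $2^{-\gamma_n}(n-\gamma_n)\ge2^{-\gamma_n}n/4=\gamma_n$, so $ii(s)=\gamma_n$. Abbreviating $W_\theta(x)=W_\theta(x,\pi x)$, we have

$$\varphi(s,\theta)=2^{-\gamma_n}\max\big\{0,\min\{W_\theta(s),W_\theta(\pi s)\}\big\}.\tag{38}$$

Appendix A proves that every $x$ and $\theta$ satisfy

$$W_\theta(x)\ge\frac n4\qquad\text{or}\qquad\frac{W_\theta(x)}{M_\theta}>\frac3{8n}.\tag{39}$$

It also exhibits a partition $\theta_0$ with $W_{\theta_0}(x)/M_{\theta_0}<3/(8n)$ for all $x$.

At any MIP, the smaller of the two values of $W$ in Eq. (38) thus has ratio below $3/(8n)$. By Eq. (39) it is at least $n/4$. Hence $\varphi(s,\theta_{\rm MIP})\ge\gamma_n$, and $\varphi_s(T,s)=\gamma_n$.

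In $T'$, cutting a set of two or more units changes nothing. A single unit has differentiation at most $-\log\eta\le8\gamma_n/n$. We have proved the following.

**Theorem 2.** *For every $n\ge256$ there are isomorphic networks $T$ and $T'$ on $n$ binary units, not strictly positive, such that*

$$\varphi_s(T,s)=\gamma_n>c_n-2\quad\text{for every state }s,\tag{40}$$

*while $T'$ has no connection between distinct units. In every state of $T'$, every set of two or more units has $\varphi_s=0$, and every single unit has $\varphi_s\le8\gamma_n/n$.*

## VI. RIGIDITY UNDER STRICT POSITIVITY

The strict positivity of Theorem 1 cannot be combined with the all-state conclusion of Theorem 2. Call a bijection of $\Omega$ a *cube symmetry* if it permutes the units and flips some of their values. The definitions of Sec. II A are invariant under cube symmetries.

**Theorem 3.** *Let $T$ be a strictly positive network on $n\ge2$ binary units. Suppose that either*

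*(a) the columns $T(y|\cdot)$, $y\in\Omega$, are pairwise distinct, or*

*(b) $\varphi_s(T,s)>0$ for every $s$, whichever maximizing cause state is selected.*

*Then every isomorphism $\psi$ from $T$ to a network $T'$ is a cube symmetry.*

*Proof.* We first show that (b) implies (a). Suppose that $s\ne\tilde s$ have the same column. They then share a cause state $u$. Choose $j$ with $s_j\ne\tilde s_j$, and let $\theta$ label $\{j\}$ by $\leftarrow$ and its complement by $\rightarrow$. This partition severs only the inputs of $j$. By (b), $W_\theta(u,s)$ and $W_\theta(u,\tilde s)$ are both positive. Therefore $T_j(b|u)>T_j^\theta(b|u)$ for both $b=0$ and $b=1$, which is impossible for two probability distributions.

Now assume (a). Define vectors $L(y)\in\mathbb R^\Omega$ by

$$L(y)(x)=\log T(y|x)-2^{-n}\sum_{y'}\log T(y'|x).\tag{41}$$

By (a), $L$ is injective. The product forms of $T$ and $T'$ give

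$$L(y)=\sum_j(-1)^{y_j}\xi_j=\sum_j(-1)^{\psi(y)_j}\xi_j',\tag{42}$$

where $\xi_j(x)=\frac12\log[T_j(0|x)/T_j(1|x)]$ and $\xi'_j(x)=\frac12\log[T'_j(0|\psi x)/T'_j(1|\psi x)]$.

Choose a linear functional $\omega$ that is injective on the finite set $\{\pm\xi_j,\pm\xi'_j:j\in V\}$. Averaging $\exp[it\,\omega(L(y))]$ over $y$ yields

$$\prod_j\cos\big(t\,\omega(\xi_j)\big)=\prod_j\cos\big(t\,\omega(\xi'_j)\big)\quad\text{for all real }t.\tag{43}$$

Unless all frequencies vanish, the smallest positive zero of either side determines its largest absolute frequency. Cancel that common factor, extend the identity by continuity, and repeat. This shows that the multisets $\{|\omega(\xi_j)|\}$ and $\{|\omega(\xi'_j)|\}$ agree. By the choice of $\omega$, the $\xi'_j$ equal the $\xi_j$ up to order and signs.

Hence some cube symmetry $\kappa$ satisfies $L(y)=\sum_j(-1)^{\kappa(y)_j}\xi'_j$ for all $y$. Equation (42) then gives $L(\kappa^{-1}\psi y)=L(y)$, and injectivity gives $\psi=\kappa$. ∎

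## VII. DISCUSSION

### A. Relation to previous work

Theorem 1 strengthens the non-equivalence theorem of Ref. [9] in three ways for $n\ge6$. The networks are isomorphic and agree at all horizons. The gap rises from below one ibit to the optimal value $c_n$, which is unbounded. The separation also survives when both wiring graphs are complete. Reference [9] suggests that a bridge between the frameworks must add causal information to $G$, and Eq. (29) shows that adding the wiring graph does not reduce the worst-case error.

The use of state renamings to separate integration from dynamics is not new [4,11,13]. Portillo and Soler-Toscano observe that a renaming preserves $ii$ and can change only the partition terms. In Theorems 1 and 2, the renaming takes $\varphi_s$ from the full value of $ii$ to zero. Their Theorem 5 is a special case of Theorem 3(a): for reversible dynamics with noise levels in $(0,1/2)$, each column has a unique maximum, at a different state for each column. Theorem 1 shows that noise on every unit does not by itself force rigidity. Noise whose location depends on the state, used in Sec. V, also occurs in their three-unit examples.

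Counting the units that a cut randomizes, and comparing with one explicit partition, are devices used by Tanabe [9] and by Mayeux [14]. The latter treats deterministic XOR cycles under the unrevised theory. He et al. [12] study noisy parity networks and show that a value of $\varphi_s$ produced by a tie between partitions can collapse under an arbitrarily small perturbation. This is one reason to make Theorems 1 and 2 independent of tie rules. The recovery of vectors from their signed sums in Sec. VI is an elementary case of subset-sum reconstruction [15,16].

### B. Limitations and open directions

The networks are designed extremal examples. Equation (29) is a worst-case statement and is compatible with correlations between free energy and integration in particular ensembles [6,7]. We consider binary units at a fixed grain, without actions, and we do not compute distinctions or relations. In Theorem 1, some transition probabilities are very small.

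We have not determined the largest gap between isomorphic networks for $2\le n\le5$. The threshold $256$ in Theorem 2 has not been optimized, and we do not know whether its additive loss can be made to vanish.

## VIII. CONCLUSIONS

For six or more binary units, networks with isomorphic, strictly positive dynamics and identical predictions from a state can have the smallest and the largest possible revised $\varphi_s$ in that state. In the worst case, free energies together with the wiring graph therefore estimate $\varphi_s$ no better than a constant does. With at least 256 units and zero transition probabilities allowed, a nearly maximal gap can hold in every state, against completely disconnected units. Under strict positivity, integration in every state and for every choice of cause forces the Markov chain to determine its units, up to order and flips.

## APPENDIX A: PARTITIONS OF THE HUB NETWORK

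We prove Eq. (39) and construct $\theta_0$. For $n\ge256$, the parameters of Sec. V satisfy

$$\frac n4+2\le m\le\frac{17n}{64},\qquad 2k\le m+2,\qquad|U|>\frac n2-8\ge2k+2.\tag{A1}$$

Fix $x$ and $\theta$. Let $w_j$ be the terms of $W_\theta(x)$, and put $J=(H\setminus\{1,2\})\cup U$.

### 1. Contributions of individual units

*Hubs.* A hub $j$ updates deterministically, so $w_j\ge0$. Moreover, $w_j=1$ in either of the following cases:

- $K_j$ meets $J$.
- $K_j\subseteq F_0\cup F_1$ and $K_j$ meets $F_{1-\chi(x)}$.

In each case, flipping a unit in the stated intersection flips $g$ at every state in the average and leaves $x_j$ unchanged. The partitioned probability is therefore $1/2$.

*Other units.* For $j\notin H$, the kernel $T_j$ depends only on $H\cup\{\sigma(j)\}$. If $K_j$ misses this set, then $w_j=0$. Otherwise, flipping a unit in the intersection flips $\pi(\cdot)_j$ at every state. Half of the averaged states then give the value $\pi(x)_j$ probability at most $1-\eta$. The partitioned probability is at most $(2-\eta)/2\le1/(2\eta)$, while the intact probability is at least $\eta$. By Eq. (31),

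$$w_j\ge\log(2\eta^2)\ge\tfrac34.\tag{A2}$$

In particular, every $w_j$ is nonnegative.

### 2. Proof of Eq. (39)

If $K_j$ meets $J$ for every $j\in H\setminus\{1,2\}$, then $W_\theta(x)\ge m-2\ge n/4$.

Otherwise, choose $j\in H\setminus\{1,2\}$ with $K_j\subseteq\{1,2\}\cup F_0\cup F_1$. Let $S$ be its block and put $r=n-|S|\ge1$. Each unit in $S$ has at most $r$ severed inputs, so

$$M_\theta\le|S|r+r(n-1)<2rn.\tag{A3}$$

It therefore suffices to show that $W_\theta(x)\ge3r/4$.

If $S$ is labeled $\rightarrow$ or $\leftrightarrow$, then $j\in K_i$ for every $i\notin S$. Since $j\in H\cap J$, each of these $r$ units contributes at least $3/4$.

If $S$ is labeled $\leftarrow$, all its units have the cut set $K=V\setminus S=K_j$, and $r=|K|\le2k+2$. There are three cases.

1. $K$ meets $\{1,2\}$. Then each unit of $U\subseteq S$ contributes at least $3/4$, and $|U|\ge r$.
2. $K\subseteq F_0\cup F_1$ and $K$ meets $F_{1-\chi(x)}$. Then every hub lies in $S$ and contributes $1$, and $m\ge3(m+2)/4\ge3r/4$.
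3. $K\subseteq F_{\chi(x)}$. Then the $r$ units of $\sigma(K)$ lie in $S$, and each contributes at least $3/4$.

This proves Eq. (39).

### 3. The comparison partition

Let $\theta_0$ make each hub a block labeled $\leftarrow$, and each $\sigma$-orbit outside $H$ a block labeled $\rightarrow$. Every hub has $w_j=1$. For $j\notin H$, the set $K_j$ misses $H\cup\{\sigma(j)\}$, so $w_j=0$. Thus $W_{\theta_0}(x)=m$ for every $x$. Also,

$$M_{\theta_0}\ge m(n-1)+(n-m)(n-m-2)\ge n^2-mn-2n\ge\frac{93}{128}n^2.\tag{A4}$$

Hence $W_{\theta_0}(x)/M_{\theta_0}\le34/(93n)<3/(8n)$, as required.
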